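# Dung's Argumentation Frameworks as Inconsistent Databases: A Short Proof via Ranges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahmood, Hecher and Ngonga Ngomo showed that a finite argumentation framework translates in polynomial time into a table with functional and inclusion dependencies. Suitable repairs of this table are the conflict-free, naive, admissible, preferred, stable, stage and semi-stable extensions, and the numbers of attributes and dependencies are linear in the number of arguments. Their proof joins a conflict database to a defense database and derives the size bounds from the algorithmic form of Vizing's theorem. We give a shorter proof that uses no external result. It rests on one family of columns, which records the range of a set of arguments. Conflicts, defense and covering are all read off these columns. We meet every bound of the original theorem, including those for conflict-free and naive semantics with functional dependencies alone, where self-attacks must be excluded.

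**Keywords.** Abstract argumentation, repairs, functional dependencies, inclusion dependencies, range

## 1 Introduction

Abstract argumentation [3] and database repairing [2] are two ways of selecting coherent parts of contradictory information. An argumentation framework (AF) is a directed graph of attacks, and a semantics selects sets of arguments, called extensions. A database may violate its functional dependencies (FDs) or inclusion dependencies (IDs), and a repair selects tuples that satisfy them.

Mahmood, Hecher and Ngonga Ngomo [5] proved that, for finite AFs and seven standard semantics, the first kind of selection is an instance of the second. They start with one FD per conflict and show that FDs for disjoint conflicts can be merged. They then bound the number of merged FDs by Vizing's edge-coloring theorem [9] and compute them by the algorithm of Misra and Gries [8]. A second database simulates defense. Self-attacks and ranges each receive a further argument.

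In this paper, we organize the whole translation around the *range* $S^+$, which consists of a set $S$ and the arguments it attacks. For each argument $c$ we introduce a column $v_c$ that shows $c$ in the row of $c$ and in the rows of its attackers. Every other row shows its own name. This column serves three purposes.

- As the left side of one FD, it detects all attacks on $c$ by other arguments at once. There is one FD per argument from the outset, so nothing has to be merged.
- As the right side of one ID, it tests whether $c\in S^+$. For a conflict-free set, admissibility requires no other test.
- Taken together, the columns $v_c$ show exactly the values $S^+$ in the rows of $S$. Covering values therefore means covering arguments.

**Contributions.** We give a self-contained proof of the translation theorem of [5], that is, of the existence of the polynomial-time translations listed in Table 1. In [5], this comprises Theorems 5, 9, 17, 18 and 22 and Corollary 23. Our tables differ from theirs, but also have one tuple per argument and a single attribute on each side of every dependency.

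One table and two short lemmas give all seven correspondences, for arbitrary finite AFs. The smaller width in the first two rows takes one further explicit formula.

| Semantics | Repairs | Self-attacks | FDs / IDs | Columns in [5] | Columns here | Refs. |
|---|---|---|---|---|---|---|
| conflict-free | all | excluded | $m$ / $0$ | $m+1$ | $m+1$ | Thm. 5 |
| naive | maximal | excluded | $m$ / $0$ | $m+1$ | $m+1$ | Thm. 5 |
| admissible | all | allowed | $m$ / $m+1$ | $3m+3$ | $3m+2$ | Thm. 7, 8 |
| preferred | maximal | allowed | $m$ / $m+1$ | $3m+3$ | $3m+2$ | Thm. 7, 8 |
| stable | fully covering | allowed | $m$ / $1$ | $2m+3$ | $2m+2$ | Thm. 8, 10 |
| stage | maximally covering | allowed | $m$ / $1$ | $2m+3$ | $2m+2$ | Thm. 8, 10 |
| semi-stable | maximally covering | allowed | $m$ / $m+1$ | $3m+3$ | $3m+2$ | Thm. 8, 10 |

*Table 1. The translation theorem for an AF with $m\ge1$ arguments. Every table has $m$ rows, and covering refers to a designated set of attributes. The numbers of dependencies and the restrictions on self-attacks are those of [5].*

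**Related Works.** The closest work is [5]. From it we take the statement, the notion of covering repairs, the use of one ID $u_c\subseteq v_c$ per argument, and the use of one more ID for self-attacks. Its conflict database also fills unused cells with the name of the row. For the defense database, that choice is explicitly rejected [5, Section 3.2], because an argument would then support the arguments it attacks. We observe that the FDs already forbid every pair in which this false support occurs. Accepting it is what lets the same columns serve all three purposes.

The translation from databases to AFs is due to Mahmood, Virtema, Barlag and Ngonga Ngomo [6], who extend it to richer constraints in [7]. The violations of a single FD are known to form disjoint complete multipartite graphs (see, e.g., [4]), and we use the case of a star. The description of admissibility through the range is folklore. The formula in Theorem 5 is the textbook edge coloring of a complete graph by sums modulo $m$.

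## 2 Preliminaries

We follow the terminology of [5].

**Abstract Argumentation.** An *AF* is a pair $\mathcal F=(A,R)$, where $A$ is finite and non-empty and $R\subseteq A\times A$. We put $m=|A|$ and say that $a$ *attacks* $b$ if $(a,b)\in R$. Two arguments are *in conflict* if at least one attacks the other. The *range* of $S\subseteq A$ is
$$S^+=S\cup\{b\in A\mid \text{some } a\in S \text{ attacks } b\}.$$

A set $S$ is *conflict-free* if $R\cap(S\times S)=\emptyset$. It is *admissible* if, in addition, every attacker of a member of $S$ is attacked by a member of $S$. The *naive* and *preferred* extensions are the inclusion-maximal conflict-free and admissible sets, respectively. The *stage* (resp., *semi-stable*) extensions are the conflict-free (admissible) sets whose range is inclusion-maximal among the ranges of such sets. A *stable* extension is an admissible set with range $A$.

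An attacker of a member of a conflict-free set $S$ lies outside $S$. So it is attacked by $S$ exactly when it lies in $S^+$. Hence, for conflict-free $S$,
$$S\text{ is admissible}\iff\text{every attacker of a member of }S\text{ lies in }S^+.\tag{1}$$
In particular, the stable extensions are the conflict-free sets with range $A$.

**Example 1.** Let $A=\{p,q,r,s\}$ and $R=\{(p,q),(q,p),(q,r),(r,s),(s,s)\}$. The admissible sets are $\emptyset$, $\{p\}$, $\{q\}$ and $\{p,r\}$. The only other conflict-free set is $\{r\}$. The set $\{p,r\}$ has range $A$ and is the unique stable, stage and semi-stable extension.

**Databases and Repairs.** A *database* $\langle T,D\rangle$ consists of a table $T$ and a set $D$ of dependencies. We write $\mathbf t[x]$ for the value of the tuple $\mathbf t$ in attribute $x$. Let $P\subseteq T$.

- $P$ satisfies the FD $x\to y$ if any two tuples of $P$ that agree on $x$ also agree on $y$.
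- $P$ satisfies the ID $x\subseteq y$ if every $\mathbf s\in P$ is *supported* by some $\mathbf t\in P$, meaning that $\mathbf s[x]=\mathbf t[y]$.

A *repair* is a subset of $T$ that satisfies $D$. As in [5], it need not be maximal, and we call the inclusion-maximal ones *maximal repairs*.

For a set $X$ of attributes, $\mathrm{dom}(P[X])$ is the set of values that tuples of $P$ take in attributes of $X$. A repair $P$ is *maximally covering* for $X$ if $\mathrm{dom}(P[X])$ is inclusion-maximal among all repairs. It is *fully covering* for $X$ if $\mathrm{dom}(P[X])=\mathrm{dom}(T[X])$.

Each of our tables has one tuple $\mathbf a$ for each $a\in A$, and these tuples are distinct. Thus $S\mapsto S_T=\{\mathbf a\mid a\in S\}$ is a bijection between the subsets of $A$ and those of $T$ that preserves inclusion in both directions.

## 3 A Range View of Abstract Argumentation

We first define the table. Then we determine what its FDs and IDs express, and finally we combine the two.

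Fix an AF $\mathcal F=(A,R)$ and a fresh symbol $\bot\notin A$. We declare that $\bot$ attacks exactly the self-attacking arguments and that nothing attacks $\bot$. This convention only serves to define two columns. The symbol $\bot$ has no tuple and lies in no range, and all semantics refer to $\mathcal F$ itself.

**Definition 2 (Range table).** The table $T$ has attributes $v_c,u_c$ for $c\in A\cup\{\bot\}$ and $e_c$ for $c\in A$. The tuple of $a\in A$ is given by
$$
\mathbf a[v_c]=\begin{cases}c&\text{if } a\text{ attacks }c,\\ a&\text{otherwise,}\end{cases}\qquad
\mathbf a[u_c]=\begin{cases}c&\text{if } c\text{ attacks }a,\\ \mathbf a[v_c]&\text{otherwise,}\end{cases}\qquad
\mathbf a[e_c]=\begin{cases}1&\text{if } a=c,\\ 0&\text{otherwise.}\end{cases}
$$
Its dependencies are
$$F=\{v_c\to e_c\mid c\in A\},\qquad I=\{u_c\subseteq v_c\mid c\in A\cup\{\bot\}\}.$$

The attributes $e_c$ make the tuples distinct. By definition, $\mathbf a[v_c]=c$ iff $a=c$ or $a$ attacks $c$. So, for all $S\subseteq A$ and $c\in A\cup\{\bot\}$,
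$$c\text{ occurs in column }v_c\text{ of }S_T\iff c\in S^+.\tag{2}$$

**Example 3.** The AF of Example 1 has the following range table. We omit the columns $e_c$, which form an identity matrix.

| $T$ | $v_p$ | $v_q$ | $v_r$ | $v_s$ | $v_\bot$ | $u_p$ | $u_q$ | $u_r$ | $u_s$ | $u_\bot$ |
|---|---|---|---|---|---|---|---|---|---|---|
| $\mathbf p$ | $p$ | $q$ | $p$ | $p$ | $p$ | $p$ | $q$ | $p$ | $p$ | $p$ |
| $\mathbf q$ | $p$ | $q$ | $r$ | $q$ | $q$ | $p$ | $q$ | $r$ | $q$ | $q$ |
| $\mathbf r$ | $r$ | $r$ | $r$ | $s$ | $r$ | $r$ | $q$ | $r$ | $s$ | $r$ |
| $\mathbf s$ | $s$ | $s$ | $s$ | $s$ | $s$ | $s$ | $s$ | $r$ | $s$ | $\bot$ |

### 3.1 Conflicts via Functional Dependencies

**Lemma 4.** *For every $S\subseteq A$, the set $S_T$ satisfies $F$ iff no member of $S$ attacks a different member of $S$.*

*Proof.* The pairs of tuples that differ on $e_c$ are the pairs $\{\mathbf a,\mathbf c\}$ with $a\ne c$. Since $\mathbf c[v_c]=c$, such a pair agrees on $v_c$ iff $a$ attacks $c$. ∎

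**A narrower table for conflicts alone.** A single tuple satisfies every FD, so FDs cannot rule out a self-attacking argument. In the absence of self-attacks, Lemma 4 captures conflict-freeness with FDs on $2m$ attributes. The first two rows of Table 1 ask for $m+1$ attributes. We obtain this width next. No later proof depends on it.

**Theorem 5.** *Let $\mathcal F$ be an AF without self-attacks. One can construct in polynomial time a database with an $m\times(m+1)$ table, $m$ FDs and no IDs, such that $S\subseteq A$ is conflict-free (resp., naive) iff $S_T$ is a repair (maximal repair).*

*Proof.* Identify $A$ with $\mathbb Z_m$. Take attributes $n$ and $x_k$ and the FDs $x_k\to n$, for $k\in\mathbb Z_m$. Put $\mathbf a[n]=a$. Put $\mathbf a[x_k]=\{a,k-a\}$ if $a$ and $k-a$ are in conflict, and $\mathbf a[x_k]=\{a\}$ otherwise, regarding each set as a single value. Each entry takes one subtraction and two lookups in $R$.

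Let $a\neq b$, so that $\mathbf a$ and $\mathbf b$ differ on $n$. If they agree on some $x_k$, the common value contains both $a$ and $b$, so $a$ and $b$ are in conflict. If $a$ and $b$ are in conflict, their tuples agree on $x_{a+b}$. Hence the repairs correspond to the conflict-free sets, and the maximal repairs to the naive extensions. ∎

### 3.2 Defense via Inclusion Dependencies

We return to the range table.

**Lemma 6.** *Let $S\subseteq A$ and $c\in A\cup\{\bot\}$. Then $S_T$ satisfies $u_c\subseteq v_c$ iff $c$ attacks no member of $S$ or $c\in S^+$.*

*Proof.* Let $a\in S$. If $c$ does not attack $a$, then $\mathbf a[u_c]=\mathbf a[v_c]$, so $\mathbf a$ supports itself. If $c$ attacks $a$, then $\mathbf a[u_c]=c$, so by (2) the tuple $\mathbf a$ is supported in $S_T$ iff $c\in S^+$. ∎

### 3.3 Combining the Dependencies

Let $T'$ be $T$ without the columns $u_c$ for $c\in A$. We identify its tuples with those of $T$ and define
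$$\mathcal C_{\mathcal F}=\langle T',\,F\cup\{u_\bot\subseteq v_\bot\}\rangle,\qquad \mathcal A_{\mathcal F}=\langle T,\,F\cup I\rangle .$$

**Theorem 7.** *Let $\mathcal F$ be an AF, possibly with self-attacks, and let $S\subseteq A$.*

1. *$S$ is conflict-free (resp., naive) iff $S_T$ is a repair (maximal repair) of $\mathcal C_{\mathcal F}$.*
2. *$S$ is admissible (resp., preferred) iff $S_T$ is a repair (maximal repair) of $\mathcal A_{\mathcal F}$.*

*Proof.* Since $\bot\notin S^+$, Lemma 6 shows that $S_T$ satisfies $u_\bot\subseteq v_\bot$ iff $S$ has no self-attacking member. With Lemma 4, it follows that $S_T$ is a repair of $\mathcal C_{\mathcal F}$ iff $S$ is conflict-free.

By Lemma 6, the remaining IDs of $\mathcal A_{\mathcal F}$ hold iff every $c\in A$ attacking a member of $S$ lies in $S^+$. For conflict-free $S$, this is admissibility by (1).

Passing to inclusion-maximal sets gives the claims for naive and preferred extensions. ∎

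**Theorem 8.** *For an AF with $m$ arguments, both databases can be constructed in polynomial time. The database $\mathcal A_{\mathcal F}$ has an $m\times(3m+2)$ table, $m$ FDs and $m+1$ IDs. The database $\mathcal C_{\mathcal F}$ has an $m\times(2m+2)$ table, $m$ FDs and one ID.*

*Proof.* Definition 2 lists $2(m+1)+m$ attributes, $m$ FDs and $m+1$ IDs. The database $\mathcal C_{\mathcal F}$ omits $m$ attributes and $m$ IDs. Each of the $O(m^2)$ entries takes at most two lookups in $R$. ∎

**Example 9.** In Example 3, the set $\{\mathbf r\}$ violates $u_q\subseteq v_q$. Either $\mathbf p$ or $\mathbf q$ would supply the missing value $q$. The first is a true defender of $r$, and $\{\mathbf p,\mathbf r\}$ is a repair of $\mathcal A_{\mathcal F}$. The second is the attacker itself, and $\{\mathbf q,\mathbf r\}$ is ruled out by $v_r\to e_r$.

## 4 Covering Repairs & the Remaining Semantics

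Stable, stage and semi-stable extensions are selected by their ranges. Let $X=\{v_c\mid c\in A\}$.

**Theorem 10.** *Let $\mathcal F$ be an AF, possibly with self-attacks, and let $S\subseteq A$.*

1. *$S$ is stable iff $S_T$ is a fully covering repair of $\mathcal C_{\mathcal F}$ for $X$.*
2. *$S$ is a stage extension iff $S_T$ is a maximally covering repair of $\mathcal C_{\mathcal F}$ for $X$.*
3. *$S$ is semi-stable iff $S_T$ is a maximally covering repair of $\mathcal A_{\mathcal F}$ for $X$.*

*Proof.* Each value $\mathbf a[v_c]$ is $a$ or an argument attacked by $a$, so $\mathrm{dom}(S_T[X])\subseteq S^+$. The reverse inclusion follows from (2). Hence
$$\mathrm{dom}(S_T[X])=S^+\quad\text{for every }S\subseteq A,$$
and in particular $\mathrm{dom}(T[X])=A$. By Theorem 7, the three conditions on $S_T$ therefore say, in turn, that $S$ is conflict-free with range $A$, conflict-free with maximal range, and admissible with maximal range. These conditions characterize the three semantics. ∎

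All rows of Table 1 are now proved.

## 5 Discussion, Conclusion, and Future Work

The proof is short because the IDs are not asked to express defense on their own. They only need to do so on sets that the FDs accept. On those sets, defense is a statement about the range, and the columns recording the range also provide the FDs and the covering attributes.

**Frameworks of Small Degree.** On the way to its size bounds, [5, Lemma 6] shows that $\gamma+1$ FDs express the conflicts of an AF without self-attacks in which each argument is in conflict with at most $\gamma$ others. Our proof does not need that lemma. Still, its bound on the number of FDs also follows from stars, through a standard decomposition into star forests (see [1] for sharper decompositions).

**Proposition 11.** *Let $\mathcal F$ be an AF without self-attacks in which each argument is in conflict with at most $\gamma$ others. One can construct in polynomial time a database with $m$ tuples, at most $\gamma$ FDs, no IDs and at most $2\gamma+1$ attributes, such that $S\subseteq A$ is conflict-free iff $S_T$ is a repair.*

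*Proof.* In the undirected graph of conflicts, greedily choose an inclusion-minimal set of edges that covers all non-isolated vertices. By minimality, each chosen edge has an endpoint on no other chosen edge. So the chosen edges form vertex-disjoint stars. Deleting them lowers every positive degree. Repeating this step partitions the edges into at most $\gamma$ star forests $E_j$.

In each $E_j$, treat untouched vertices as one-vertex stars, and fix a center for every star. Let $\mathbf a[y_j]$ be the center of the star containing $a$. Let $\mathbf a[z_j]$ be $1$ if $a$ is that center and $0$ otherwise. Two tuples violate $y_j\to z_j$ iff they are the center and a leaf of one star, that is, iff they form an edge of $E_j$. One more attribute, holding the name $a$, keeps the tuples distinct. ∎

This bound is one FD below that of [5]. The edge-coloring construction needs only $\gamma+2$ attributes, however. We do not recover that degree-dependent width, which is not among the bounds of Table 1.

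**Outlook.** Like [5], we make no claim about complete or grounded semantics. We also do not claim that the widths in Table 1 are optimal. It would be interesting to determine how few attributes suffice for admissibility when each argument is represented by exactly one tuple.
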